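# Gradient Scheduling with Imperfect Feedback: Substitutes Are Sufficient for Convergence and, for Polytopes, Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the gradient scheduler when the delivered rates differ from the reported rates by arbitrary random factors. The channel is stationary and ergodic with bounded rates, and the step sizes are of order at most $1/k$. Assume that ties have probability zero and, for utilities such as the logarithm, a mild non-starvation condition. We show that the throughputs converge almost surely to a deterministic limit, whatever the errors, if the reported regions have submodular support functions. For polytopes this condition is also necessary: without it, arbitrarily small errors can rule out a deterministic limit, for every admissible utility. For arbitrary regions, conditionally unbiased reports lead to the optimal throughput, and a relative bias $\kappa$ loses no more utility than dividing that throughput by $\kappa$.

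## 1 Introduction

A channel aware scheduler acts on reports that are delayed, noisy and often biased, while its throughput estimates record the data actually delivered. The gradient scheduler therefore optimizes one rate vector and is updated with another. It is not clear that such a loop settles down.

Agrawal and Subramanian [1] showed that the gradient scheduler converges to the utility maximizer over a set determined by the feedback, under continuity and strict convexity assumptions. They also formulated a time division (TDM) scheduler driven by arbitrary estimates [1, Sec. 5.4]. Their convergence argument needs the mean rate to maximize a linear function over a fixed set, and so does not cover that scheduler in general. Kushner and Whiting [2] analysed proportional fair sharing through the monotonicity of its ODE. Stolyar [3] removed strict convexity and allowed singular utilities, for finite Markov channels. For i.i.d. channels and smooth utilities, Neely [4, 5] showed that the optimal utility gap has order $\log k/k$, and [6, 7] give related rates in online fair allocation. In these convergence results the scheduler knows the rates it will obtain. Work on imperfect information uses the error statistics [8], learns them [9], or studies strategic reports in TDM systems [10].

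This paper determines when the unmodified scheduler tolerates arbitrary errors. Say that a region has the *substitutes property* if its support function is submodular. Under the assumptions of Sections 2 and 3 we prove the following.

1. If the reported regions have this property and ties have probability zero, the throughputs have a deterministic limit for all errors (Theorem 7.1(b)). The limit need not be optimal.
2. If a polytope lacks the property, convergence to a deterministic limit fails on an i.i.d. channel with arbitrarily small errors, for every utility (Theorem 8.1(a)). Thus a family of simultaneously schedulable user sets tolerates all errors exactly when it is a matroid.
3. Any other region without the property fails when combined with TDM slots, for suitable errors and utilities (Theorem 8.1(b)). On one four-user channel, proportional fair throughputs almost surely do not converge at all (Proposition 8.1).
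4. For all regions, a relative bias $\kappa$ costs at most a factor $\kappa$ in throughput, measured in utility, and this is sharp (Theorem 7.1(a)). For exact feedback this gives the optimality theorem of [1] on every stationary ergodic channel, with no assumption on ties or strict convexity. Our step-size condition is stronger than that of [1], and Proposition 7.2 shows that it has to be.

The Lyapunov argument for item 4 is that of [1, 3]. The comparison argument for item 1 goes back to Arrow, Block and Hurwicz [11] and to [2], and its TDM case is close to what the method of [2] gives. Submodular support functions and conjugates appear in [12, 13, 14]. The form of item 3 is modelled on the maximal domain theorem of Gul and Stacchetti [15]. To our knowledge, the characterization in items 1–3 is new.

## 2 The Model

There are $d$ users. We write $x\circ y$ for the coordinatewise product, $|\cdot|$ for the maximum norm, $e^i$ for the unit vectors and $\mathbf 1$ for the all-ones vector. A *region* is a compact, convex and coordinate convex subset of $\mathbb R^d_+$. A *rescaling* of a region $P$ is a set $\rho\circ P$ with $\rho\in\mathbb R^d_+$.

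The channel $\{\eta_k\}$ is stationary and ergodic, with marginal $\gamma$ on a Polish space. Each state $\eta$ determines, measurably, a *reported region* $\hat{\mathcal R}(\eta)$ and a vector of *yields* $\theta(\eta)\in\mathbb R^d_+$. If the scheduler selects $x\in\hat{\mathcal R}(\eta)$, the users receive $\theta(\eta)\circ x$. Both $\hat{\mathcal R}$ and $\theta\circ\hat{\mathcal R}$ lie in a fixed cube $D=[0,M]^d$.

Let $\hat R_i(\eta)$ be the intercept of $\hat{\mathcal R}(\eta)$ on axis $i$. User $i$ is *active* if $\hat R_i>0$, and we set $\theta_i=0$ otherwise. Feedback is *exact* if all active users have yield 1. The scheduler of [1, Sec. 5.4] is the case of a simplex with $\theta_i=R_i/\hat R_i$, where $R_i$ is the true rate.

The utility is $U(w)=\sum_iU_i(w_i)$. Each $U_i$ is strictly increasing, strictly concave and continuously differentiable on $(0,\infty)$. The values $U_i(0)$ and $U_i'(0)$ are defined as limits and may be infinite. A point $w$ is *regular* if $\nabla U(w)$ is finite. We assume throughout:

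**A0.** If $U_i'(0)=\infty$, then with positive probability user $i$ is active and every active user has a positive yield.

This is vacuous for the utilities of [1].

## 3 The Gradient Scheduler

For $\lambda\in(0,\infty)^d$ let $X(\lambda,\eta)$ be the set of maximizers of $\lambda^Tx$ over $\hat{\mathcal R}(\eta)$. Starting from a regular $W_1\in D$, the scheduler runs

$$x_k\in X(\nabla U(W_k),\eta_k),\qquad V_k=\theta(\eta_k)\circ x_k,\qquad W_{k+1}=W_k+\mu_k(V_k-W_k). \tag{1}$$

Ties are broken in any measurable way. We take $0<\mu_k<1$, so every $W_k$ is regular. The step sizes are either constant or satisfy

$$\mu_k\text{ nonincreasing},\qquad \sum_k\mu_k=\infty,\qquad \sup_k k\mu_k<\infty. \tag{2}$$

The choice $\mu_k=1/(k+1)$ gives time averages. Where stated, we use the following counterpart of the continuity assumption of [1].

**A1.** For each $\lambda\in(0,\infty)^d$, the set $X(\lambda,\eta)$ is a single point $x(\lambda,\eta)$ for $\gamma$-almost every $\eta$.

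A support function is differentiable almost everywhere. Hence A1 holds whenever the reported region is rescaled by an independent positive random vector with a density, that is, under dithering. Under A1 define

$$G(\lambda)=\int\theta(\eta)\circ x(\lambda,\eta)\,\gamma(d\eta),\qquad \bar F(w)=G(\nabla U(w)).$$

Since $X(\cdot,\eta)$ has a closed graph, $G$ is continuous by dominated convergence.

## 4 Analysis of the Fluid Limits

We first exclude starvation. By A0 there is an integer $N$ such that, for every $i$ with $U_i'(0)=\infty$, the event

$$E_i=\{\hat R_i\ge 1/N,\ \ \theta_j\hat R_j\ge 1/N\text{ for all active }j\}$$

has positive probability. Let $c_0>0$ be the least of the numbers $\gamma(E_i)/(2N)$.

**Lemma 4.1** *Let $z\in D$ be non-regular, let $I=\{j:U_j'(z_j)=\infty\}$, and let $i\in I$. There is $\delta>0$ such that $\sum_{j\in I}\theta_jx_j\ge 1/(2N)$ whenever $w$ is regular, $|w-z|<\delta$, $\eta\in E_i$ and $x\in X(\nabla U(w),\eta)$.*

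**Proof:** Choose $\delta$ so that $\lambda=\nabla U(w)$ satisfies $\lambda_i/N\ge2M\sum_{j\notin I}\lambda_j$. Put $L=\max_{j\in I}\lambda_j\hat R_j\ge\lambda_i/N$. Then $\lambda^Tx\ge L$, and the users outside $I$ contribute at most $L/2$. Since $\lambda_j\le L/\hat R_j$ for active $j\in I$, the sum of $x_j/\hat R_j$ over these users is at least $1/2$. Finally, $\theta_jx_j\ge x_j/(N\hat R_j)$ for each of them. ∎

For a compact set $\Lambda\subset(0,\infty)^d$ and $c\in\mathbb R^d$, put

$$f_{\Lambda,c}(\eta)=\max\{c^T(\theta\circ x):x\in X(\lambda,\eta),\ \lambda\in\Lambda\},\qquad \sigma(\lambda,c)=\int f_{\{\lambda\},c}\,d\gamma .$$

The function $f_{\Lambda,c}$ is bounded. It is upper semicontinuous in $(\hat{\mathcal R},\theta)$, with the Hausdorff metric on regions, and hence measurable. Let $\mathcal F$ be the countable family consisting of the indicators of the $E_i$ and the functions $f_{\Lambda,c}$ with $c$ rational and $\Lambda$ a box with rational corners.

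Let $\tau_k=\sum_{j<k}\mu_j$. Given a run of (1) and a final slot $n$, place slot $k<n$ on the interval $[\tau_k-\tau_n,\tau_{k+1}-\tau_n)$, and let $k(t)$ be the slot containing $t$. Linear interpolation gives a path that ends at $W_n$ at time 0. Its derivative is $V_{k(t)}-W_{k(t)}$, so it is $M$-Lipschitz.

Call a sequence of such paths *averaging* if their lengths tend to infinity, their step sizes tend to zero uniformly on bounded time intervals, and

$$\int_s^tf(\eta_{k(u)})\,du\to(t-s)\int f\,d\gamma\qquad(f\in\mathcal F,\ s<t\le0\text{ rational}). \tag{3}$$

By boundedness, (3) then holds for real $s,t$ too. By the Arzelà–Ascoli theorem, every averaging sequence has a subsequence converging locally uniformly to a path $w:(-\infty,0]\to D$. We call $w$ a *fluid limit*.

**Theorem 4.1** *The closure of the range of a fluid limit consists of regular points. For almost every $t$, the vector $v(t)=\dot w(t)+w(t)$ satisfies*

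$$c^Tv(t)\le\sigma(\nabla U(w(t)),c)\qquad\text{for all }c\in\mathbb R^d. \tag{4}$$

*Under A1 this is the ODE $\dot w=\bar F(w)-w$.*

**Proof:** Suppose the closure contains a non-regular point $z$. Take $I$ and $\delta$ from Lemma 4.1, with $d\delta\le c_0/2$, and put $h=\delta/(4M)$. Note that $z_j=0$ for $j\in I$.

If $|w(t)-z|<\delta/2$, the approximating paths are eventually within $\delta$ of $z$ throughout $[t-h,t]$. By Lemma 4.1 and (3), the users in $I$ receive total service at least $c_0h$ on this interval, in the limit. The decay term removes at most $c_0h/2$. Hence $\sum_{j\in I}w_j(t)\ge c_0h/2$. This is impossible when $w(t)$ is close enough to $z$.

Now let $w$ be differentiable at $t<0$. Take a rational $c$ and a rational box $\Lambda$ with $\lambda=\nabla U(w(t))$ in its interior. For small $h$, the weights used on $[t-h,t]$ eventually lie in $\Lambda$. Thus (3) gives

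$$c^T\Big(w(t)-w(t-h)+\int_{t-h}^tw(u)\,du\Big)\le h\int f_{\Lambda,c}\,d\gamma .$$

Divide by $h$, let $h\to0$, and shrink $\Lambda$ to $\{\lambda\}$. By the closed graph property, $f_{\Lambda,c}$ decreases to $f_{\{\lambda\},c}$. This gives (4) for rational $c$, and continuity gives it for all $c$. Under A1, $\sigma(\lambda,c)=c^TG(\lambda)$. ∎

## 5 Two Classes of Channels and their Mean Rates

### 5.1 Calibrated feedback

Let $\mathcal G$ be a $\sigma$-field of information about the state, with $\hat{\mathcal R}$ being $\mathcal G$-measurable. Put $\bar\theta=E_\gamma[\theta\mid\mathcal G]$. The throughputs of stationary rules based on this information form the set

$$\mathcal Q=\Big\{\int\bar\theta\circ x\,d\gamma:\ x(\eta)\in\hat{\mathcal R}(\eta),\ x\text{ is }\mathcal G\text{-measurable}\Big\}.$$

This set is compact and convex, and its support function is the mean of the support functions of $\bar\theta\circ\hat{\mathcal R}$ [16]. By A0 it contains a regular point. So $U$ has a unique maximizer $w^*$ on $\mathcal Q$, and $U(w^*)$ is finite.

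For $\kappa\ge1$, call the feedback *$\kappa$-calibrated* if almost surely $\bar\theta_i\le\kappa\bar\theta_j$ for all active $i,j$. Exact and conditionally unbiased reports are 1-calibrated. For exact reports and the full $\sigma$-field, $\mathcal Q$ is the steady-state rate region of [1].

**Proposition 5.1** *Let the feedback be $\kappa$-calibrated. Suppose that A1 holds or that $\mathcal G$ is the full $\sigma$-field. If $c^Tv\le\sigma(\lambda,c)$ for all $c$, then $v\in\mathcal Q$ and $\lambda^Tv\ge\lambda^Tw^*/\kappa$.*

**Proof:** Let the rule $x^*$ achieve $w^*$, and let $a(\eta)$ be the least $\bar\theta_i$ of an active user (zero if there is none). Every $x\in X(\lambda,\eta)$ satisfies

$$\lambda^T(\bar\theta\circ x)\ge a\lambda^Tx\ge a\lambda^Tx^*\ge\lambda^T(\bar\theta\circ x^*)/\kappa. \tag{5}$$

Under A1, $x(\lambda,\cdot)$ has a $\mathcal G$-measurable version. So $v=G(\lambda)=\int\bar\theta\circ x(\lambda,\cdot)\,d\gamma\in\mathcal Q$, and we integrate (5).

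If $\mathcal G$ is full, then $\bar\theta=\theta$, and $\sigma(\lambda,\cdot)$ is at most the support function of $\mathcal Q$. Hence $v\in\mathcal Q$. Taking $c=-\lambda$ and using (5) gives the inequality. ∎

### 5.2 Regions with the substitutes property

A region $P$ has the *substitutes property* if $h(q)=\max_{y\in P}q^Ty$ satisfies

$$h(q\vee q')+h(q\wedge q')\le h(q)+h(q')\qquad(q,q'\in(0,\infty)^d).$$

The property is preserved by rescaling and by Minkowski sums. It holds for simplices, hence for TDM and for OFDMA with fixed sub-band powers. It also holds for polymatroids, whose support functions are Lovász extensions.

Write $y(q)=\nabla h(q)$ for the maximizer when it is unique. The next lemma is essentially known [12, 13].

**Lemma 5.1** *(i) $P$ has the substitutes property if and only if $y_i(q')\ge y_i(q)$ whenever $q,q'$ are positive, both maximizers are unique, and $j=i$ maximizes $q_j'/q_j$.*

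*(ii) If a polytope $P$ lacks the property, then some positive vector exposes an edge of $P$ whose endpoints differ in at least three coordinates.*

**Proof:** Let $h$ be submodular. Scale $q'$ so that $q_i'=q_i$ and $q'\le q$. Then
$$h(q'+\epsilon e^i)-h(q')\ge h(q+\epsilon e^i)-h(q),$$
which gives $y_i(q')\ge y_i(q)$.

Conversely, the condition in (i) implies that, for $i\ne j$ and $s>0$,

$$y_i(q+se^j)\le y_i(q)\quad\text{for almost every }q>0. \tag{6}$$

Integrating (6) in the direction $e^i$ and using continuity shows that $h$ has decreasing differences in each pair of coordinates. Hence $h$ is submodular.

For (ii), suppose no such edge exists. For almost every $q$, the maximizer changes along the segment from $q$ to $q+se^j$ only by finitely many jumps along edges. Each jump $a$ has $a_j>0$ and is orthogonal to a positive vector that exposes the edge. So its only other nonzero entry is negative. This gives (6), and hence the substitutes property. ∎

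Yields are nonnegative and do not depend on the weights. Multiplying the inequality in (i) by $\theta_i$ and integrating therefore gives the following.

**Proposition 5.2** *Assume A1, and let $\hat{\mathcal R}$ have the substitutes property almost surely. If $j=i$ maximizes $\lambda_j'/\lambda_j$, then $G_i(\lambda')\ge G_i(\lambda)$. If it minimizes this ratio, then $G_i(\lambda')\le G_i(\lambda)$.*

## 6 Solution of the ODE

**Proposition 6.1** *Under the assumptions of Proposition 5.1, every fluid limit has $w(0)\in\mathcal Q$ and $U(w(0))\ge U(w^*/\kappa)$.*

**Proof:** We have $w(0)=\int_{-\infty}^0e^tv(t)\,dt\in\mathcal Q$. By Theorem 4.1, $U(w(t))$ is bounded and Lipschitz. By Proposition 5.1 and concavity, for almost every $t$,

$$\frac{d}{dt}U(w)=\nabla U(w)^T(v-w)\ge\nabla U(w)^T(w^*/\kappa-w)\ge U(w^*/\kappa)-U(w).$$

Multiply by $e^t$ and integrate over $(-\infty,0]$. ∎

**Proposition 6.2** *Under the assumptions of Proposition 5.2, $\bar F$ has exactly one regular fixed point $w^\infty$, and every fluid limit is identically $w^\infty$. Moreover, $w^\infty$ is the coordinatewise largest regular solution of $w\le\bar F(w)$.*

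**Proof:** By Brouwer's theorem, $w\mapsto\bar F(w+\epsilon\mathbf 1)$ has a fixed point $w^\epsilon\in D$. Let $z$ be a limit point as $\epsilon\to0$. If $z$ were non-regular, Lemma 4.1 would give $\sum_{j\in I}w_j^\epsilon\ge c_0$ along the subsequence, whereas this sum tends to zero. So $z$ is regular, and it is a fixed point by continuity. Call it $w^\infty$, and put

$$\phi_i(w)=U_i'(w_i)/U_i'(w_i^\infty).$$

Let $w$ solve the ODE on $(-\infty,0]$ within a compact set of regular points. Suppose that $\beta=\sup_{t,i}\phi_i(w(t))>1$. Taking a limit of time shifts of $w$, we obtain a solution $y$ with $\phi_j(y(t))\le\beta$ for all $j,t$, and $\phi_i(y(0))=\beta$ for some $i$.

Since $U_i'$ is strictly decreasing, $y_i(t)\ge y_i(0)$ for all $t\le0$. So the left derivative of $y_i$ at 0 is nonpositive. But Proposition 5.2 and $\beta>1$ give

$$\bar F_i(y(0))\ge\bar F_i(w^\infty)=w_i^\infty>y_i(0),$$

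which makes that derivative positive. This contradiction shows that $\beta\le1$. The symmetric argument gives $\inf_{t,i}\phi_i(w(t))\ge1$, so $w\equiv w^\infty$. This applies to fluid limits by Theorem 4.1. It also applies to constant solutions, which proves uniqueness.

Finally, let $w\le\bar F(w)$, and let $i$ minimize $\phi_i(w)$. If $\phi_i(w)<1$, then $w_i>w_i^\infty\ge\bar F_i(w)$, a contradiction. Hence $w\le w^\infty$. ∎

## 7 Analysis of the Decreasing and Constant Step-Size Cases

Say that $W_k$ *approaches* a closed set $A$ if both of the following hold:

- For step sizes satisfying (2), $\operatorname{dist}(W_k,A)\to0$ almost surely.
- For constant step size $\mu$, $\lim_{\mu\to0}\limsup_kE\operatorname{dist}(W_k,A)=0$.

**Theorem 7.1** *Let the channel be stationary and ergodic, and assume A0.*

*(a) Let the feedback be $\kappa$-calibrated, and suppose that A1 holds or that $\mathcal G$ is full. Then $W_k$ approaches $\{w\in\mathcal Q:U(w)\ge U(w^*/\kappa)\}$. For $\kappa=1$ this set is $\{w^*\}$.*

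*(b) Assume A1, and let the reported regions have the substitutes property almost surely. Then, whatever the yields, $W_k$ approaches $\{w^\infty\}$.*

**Proof:** By Propositions 6.1 and 6.2, the endpoints of any averaging sequence approach the stated set $A$. It remains to verify (3).

Assume (2), with $k\mu_k\le C$. For $f\in\mathcal F$ put $S_k=\sum_{j<k}(f(\eta_j)-\int f\,d\gamma)$. Almost surely, for every $f\in\mathcal F$ and $\epsilon>0$, Birkhoff's theorem gives $|S_k|\le\epsilon k$ for large $k$. For large $m$ and $m'>m$, summation by parts gives

$$\Big|\sum_{k=m}^{m'-1}\mu_k(S_{k+1}-S_k)\Big|\le\epsilon\Big(m'\mu_{m'-1}+m\mu_m+\sum_{k=m+1}^{m'-1}k(\mu_{k-1}-\mu_k)\Big)\le\epsilon\Big(4C+\sum_{k=m}^{m'-1}\mu_k\Big).$$

So the paths ending at slots $n=1,2,\dots$ almost surely form an averaging sequence.

Suppose the constant step-size claim fails. Then there are step sizes $\mu^{(n)}\to0$ and final slots $k_n$, with $k_n\mu^{(n)}\to\infty$, for which $E\operatorname{dist}(W_{k_n},A)$ stays bounded away from zero. By stationarity and the mean ergodic theorem, each relation in (3) holds in $L^1$. There are countably many, so along a subsequence they all hold almost surely. Along it the distance tends to zero almost surely, contradicting bounded convergence. ∎

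**Remark**

1. *The factor $\kappa$ is sharp.* Take two TDM users with equal utilities, $\kappa>1$, and $\mathcal G$ full. With probability $1/2$ the reports are $(1+\epsilon\zeta,1)$ and the yields are $(1/\kappa,1)$, where $\zeta$ is uniform on $[0,1]$. Otherwise the users are exchanged. For small $\epsilon$ we have $w^*=\frac12\mathbf 1$, while $w^\infty=(1+\epsilon/2)w^*/\kappa$.

2. *A1 cannot be dropped where it is assumed.* Take two TDM users with logarithmic utilities and constant reports $(1,1)$. Let the true rates alternate between $(3,1)$ and $(1,3)$, with a random phase. With $W_1=(1,3/2)$ and $\mu_k=1/(k+1)$, the users are served in turn. The limit is $\frac32\mathbf 1$ or $\frac12\mathbf 1$ according to the phase. Yet the feedback is 1-calibrated for trivial $\mathcal G$, with $w^*=\mathbf 1$.

Under local smoothness, the errors do not slow convergence. The order in the next result is optimal already for one user, by the law of the iterated logarithm.

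**Proposition 7.1** *In Theorem 7.1(b), let the channel be i.i.d. and $\mu_k=1/(k+1)$. Suppose that $w^\infty>0$, that each $U_i''(w_i^\infty)$ exists and is negative, and that $G$ is Lipschitz near $\nabla U(w^\infty)$. Then almost surely $|W_k-w^\infty|=O(\epsilon_k)$, where $\epsilon_k=\sqrt{\log\log k/k}$.*

**Proof:** Put $\nu_i=-U_i'(w_i^\infty)/U_i''(w_i^\infty)$ and $\|z\|=\max_i|z_i|/\nu_i$. For $z=w-w^\infty\to0$ we have $\log\phi_i(w)=-z_i/\nu_i+o(\|z\|)$.

Suppose $z_i/\nu_i\ge\|z\|-\delta$, with $\delta$ small. Lowering the logarithm of the $i$th weight by at most $\delta+o(\|z\|)$ then makes its ratio to $U_i'(w_i^\infty)$ the smallest. By Proposition 5.2 and the Lipschitz assumption,

$$\bar F_i(w)-w_i^\infty\le O(\delta)+o(\|z\|). \tag{7}$$

The terms $\xi_k=V_k-\bar F(W_k)$ are bounded martingale differences, so $Z_k=k^{-1}\sum_{j<k}\xi_j=O(\epsilon_k)$ almost surely. The vector $Y_k=W_k-w^\infty-Z_k$ satisfies

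$$Y_{k+1}=(1-\mu_k)Y_k+\mu_k(\bar F(W_k)-w^\infty).$$

Let $B$ bound $\|\bar F-w^\infty\|$. If $Y_{k,i}/\nu_i\le\|Y_k\|-2B\mu_k$, then $Y_{k+1,i}/\nu_i\le(1-\mu_k)\|Y_k\|$, because $\mu_k\le1/2$. Otherwise (7) applies with $\delta=2B\mu_k+2\|Z_k\|$. Lower bounds are symmetric.

Since $W_k\to w^\infty$, there is a random constant $C$ such that, for all large $k$,

$$\|Y_{k+1}\|\le(1-\tfrac34\mu_k)\|Y_k\|+C\mu_k\epsilon_k .$$

Also $\epsilon_{k+1}\ge(1-\frac23\mu_k)\epsilon_k$ for large $k$. Induction gives $\|Y_k\|\le C'\epsilon_k$ for a large enough $C'\ge12C$. ∎

For i.i.d. channels, (2) can be replaced in Theorem 7.1 by $\sum\mu_k=\infty$ and $\sum\mu_k^2<\infty$, because $\sum\mu_k(S_{k+1}-S_k)$ then converges almost surely. Under ergodicity alone it cannot. The reason is the divergence of short moving averages [17].

**Proposition 7.2** *Let $\mu_k$ be nonincreasing with $\sup_kk\mu_k=\infty$. There is a stationary ergodic one-user channel with exact feedback on which $W_k$ converges to $w^*$ on no sample path.*

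**Proof:** For $n\ge1$ choose $k_n$ with $k_n\mu_{k_n}\ge2^{n+5}$. Let $\ell_n=\lceil1/\mu_{k_n}\rceil$, and let $N_n$ be the power of two in $(k_n/8,k_n/4]$. Then $\ell_n/N_n\le2^{-n-1}$.

Let $\omega$ be a uniform 2-adic integer. The rate in slot $k$ is 0 if $(\omega+k)\bmod N_n<\ell_n$ for some $n$, and is 1 otherwise. This channel is stationary and ergodic, and $w^*\ge1/2$.

Each interval $[k_n/2,k_n]$ contains $\ell_n$ consecutive slots of rate 0. Taking $M=1$, after these slots $W_k\le(1-\mu_{k_n})^{\ell_n}\le e^{-1}<1/2$. ∎

In particular, the step-size conditions of [1, Thm. 7.1], which allow $\mu_k=(k+1)^{-3/4}$, need some assumption on the channel beyond ergodicity.

## 8 Regions without the Substitutes Property

Call the scheduler *bistable* on a channel if there are two disjoint closed sets with the following property. For every initial state and all step sizes satisfying (2), each set contains $W_k$ for all large $k$ with positive probability. A bistable scheduler has no deterministic limit.

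**Theorem 8.1** *Let $P$ be a region with nonempty interior that lacks the substitutes property.*

*(a) Suppose $P$ is a polytope. For every utility $U$ and every $\epsilon>0$, the scheduler is bistable on some i.i.d. channel satisfying A0 and A1. All its reported regions are rescalings of $P$, and all yields of active users lie in $[1-\epsilon,1+\epsilon]$.*

*(b) For general $P$, let $U_i'(w)=w^{-\alpha}$ with $\alpha$ sufficiently large. The scheduler is bistable on some i.i.d. channel satisfying A0 and A1 whose reported regions are rescalings of $P$ or of the unit simplex.*

**Corollary 8.1** *Fix a utility, step sizes satisfying (2), and a polytopal region $P$ with nonempty interior. The throughputs have a deterministic almost sure limit on every stationary ergodic channel that satisfies A0 and A1 and reports rescalings of $P$ if and only if $P$ has the substitutes property.*

*If $P$ is the convex hull of the indicator vectors of a family of user sets closed under subsets, this holds if and only if the family is a matroid.*

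**Proof:** The first claim combines Theorems 7.1(b) and 8.1(a). For a matroid, $P$ is a polymatroid. Conversely, the restriction of $h$ to 0–1 vectors is the rank function of the family. A family closed under subsets whose rank function is submodular is a matroid. ∎

Our channels use a *null state*, with region $\{0\}$, and *solo states*, with region $[0,c_ie^i]$ and $\theta_i=1$. These regions are rescalings of $P$, and the solo states ensure A0.

Call a box in $(0,\infty)^d$ a *trap* if, for every $i$, the drift $\bar F_i(w)-w_i$ is negative on its upper $i$th face and positive on its lower $i$th face. The next lemma is a version of the attainability principle in [18].

**Lemma 8.1** *Let an i.i.d. channel satisfy A1 and give positive probability to the null state and to a solo state for each user. Let $B$ be a trap whose centre $z$ satisfies $\sum_iz_i/c_i<1$. Under (2), with positive probability $W_k\in B$ for all large $k$.*

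**Proof:** Let $\delta_i$ be the half-widths of $B$. Choose $0<\epsilon<\min_i\delta_i/5$ so that the sign conditions hold in $B$ within $4\epsilon$ of the respective faces.

Consider the auxiliary i.i.d. channel that uses solo state $i$ with probability $z_i/c_i$ and is null otherwise. On it, $W_k\to z$ almost surely by Theorem 7.1(a). So some fixed sequence of solo and null states drives $W_k$ to $z$. Each initial segment of this sequence has positive probability on the original channel. Hence the event $|W_n-z|<\epsilon$ has positive probability for all large $n$.

Take such an $n$ with $M\mu_n\le\epsilon$ and $dM^2\sum_{k\ge n}\mu_k^2\le\epsilon^2/2$. Put $\xi_k=V_k-\bar F(W_k)$. By Doob's inequality, conditionally on the past, with probability at least $1/2$ we have $|\sum_{k=n}^m\mu_k\xi_k|\le\epsilon$ for all $m\ge n$.

On these two events, suppose that $W$ first leaves $B$ at time $m>n$, say through the upper $i$th face. Let $\ell\in[n,m)$ be the last time with $W_{\ell,i}\le z_i+\delta_i-4\epsilon$. The step at time $\ell$ adds at most $\epsilon$. The later steps before $m$ have negative drift and total noise at most $2\epsilon$. So $W_{m,i}<z_i+\delta_i$, a contradiction. Lower faces are symmetric. ∎

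**Proof of Theorem 8.1(a):** By Lemma 5.1(ii), some $p>0$ exposes an edge $[u,v]$ such that $a=v-u$ has at least three nonzero entries. Since $p^Ta=0$, we may relabel the users and endpoints so that $a_1,a_2>0>a_3$. For $q$ near $p$, the maximizer over $P$ is $v$ if $q^Ta>0$ and $u$ if $q^Ta<0$.

*Two target points.* Let $w^-=\mathbf 1$ and $\lambda^-=\nabla U(w^-)$, and define $\rho$ by $\rho\circ\lambda^-=p$. Put

$$w^+=(1+s,1-t,1,\dots,1),\qquad\lambda^+=\nabla U(w^+).$$

Because $a_1,a_2>0$, the quantity $(\rho\circ\lambda^+)^Ta$ is strictly decreasing in $s$ and strictly increasing in $t$. It vanishes at $s=t=0$. So for each small $s>0$ there is $t>0$ at which it vanishes, and $t\to0$ as $s\to0$.

The vectors $\lambda^+\circ a$ and $\lambda^-\circ a$ have the same nonzero third entry and different first entries. They are therefore linearly independent, and there is $m\in\mathbb R^d$ with $m^T(\lambda^\pm\circ a)=\pm1$.

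*The channel.* Fix $\pi\in(0,1/4]$, independently of $s$, with $\pi\rho\circ(u+v)\le\frac14\mathbf 1$. There are two types of state, A and B, each of probability $\pi$. They report $\rho^A\circ P$ and $\rho^B\circ P$, where

$$\rho^A=(\rho+\delta m)\circ\zeta,\qquad\rho^B=(\rho-\delta m)\circ\zeta,$$

and $\zeta$ is uniform on $[1-\delta',1+\delta']^d$. The yields are set so that the true scalings of $P$ are

$$R^A=\rho+\frac{s}{\pi a_1}e^1-\frac{t}{\pi a_2}e^2,\qquad R^B=\rho .$$

Choose $s$ small, then $\delta>0$, then $\delta'>0$. The yields then lie in $[1-\epsilon,1+\epsilon]$. For $w$ near $w^+$, the scheduler picks $v$ in type A and $u$ in type B. For $w$ near $w^-$, it makes the opposite choices. We may also assume that $b=\pi(R^A\circ u+R^B\circ v)\le\frac12\mathbf 1$.

Add a solo state for each user, with probability $1/(4d)$ and rate $c_i=4d(1-b_i)\ge2d$. Give the remaining probability to the null state. The dithering ensures A1.

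*The traps.* Near $w^-$ we have $\bar F\equiv b+(\mathbf 1-b)=w^-$. Near $w^+$ we have

$$\bar F\equiv w^-+\pi(R^A-R^B)\circ a=w^+ .$$

So small disjoint cubes centred at $w^\pm$ are traps. Since $\sum_iw_i^\pm/c_i<1$, Lemma 8.1 applies to both. ∎

**Proof of Theorem 8.1(b):** By Lemma 5.1(i), after relabelling there are positive $q^-,q^+$ with unique maximizers such that $y_1(q^+)>y_1(q^-)$ and $j=1$ minimizes $q_j^+/q_j^-$.

Let $g(q)=E\,y_1(q\circ\zeta)$, where $\zeta$ is uniform on a cube around $\mathbf 1$ small enough that $g(q^+)>g(q^-)$. The function $g$ is continuous, homogeneous of degree zero, and nondecreasing in $q_1$. After perturbing and scaling $q^+$, we may therefore assume that $q^+=q^-\circ b$ with $0<b_1<b_j<1$ for all $j\ge2$.

Put $w^-=\mathbf 1$ and $w_i^+=b_i^{-1/\alpha}$. Then $\nabla U(w^-)=\mathbf 1$ and $\nabla U(w^+)=b$. Let $\pi=1/(4d)$. Each of the following state types has probability $\pi$, and the remaining probability is null.

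- *Type 1* reports $(q^-\circ\zeta)\circ P$. If the scheduler picks the point corresponding to $y\in P$, user 1 receives $R_1y_1$ and the others receive nothing. Here $\pi R_1=(w_1^+-1)/(g(q^+)-g(q^-))$.
- *Type $j$*, for each $j\ge2$, reports a simplex in which only users 1 and $j$ are active. User $j$ has a fixed intercept $\rho_j\in(b_1/b_j,1)$, and the intercept of user 1 is uniform on a small interval around 1. User 1 has yield zero. User $j$ receives $(w_j^+-1)/\pi$ if selected. If the interval is small enough, user $j$ is selected near $w^+$ and not near $w^-$.
- *The solo states*, one for each user, have $c_1=4d(1-\pi R_1g(q^-))$ and $c_j=4d$ for $j\ge2$.

As $\alpha\to\infty$ we have $w^+\to\mathbf 1$ and $R_1\to0$. So for large $\alpha$, $c_1>0$ and $\sum_iw_i^\pm/c_i<1$. Assumption A1 holds.

Near $w^\pm$ we have $\bar F_j\equiv w_j^\pm$ for $j\ge2$, and

$$\bar F_1(w)=1+\pi R_1\big(g(q^-\circ\nabla U(w))-g(q^-)\big).$$

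This is nonincreasing in $w_1$ and equals $w_1^\pm$ at $w^\pm$. Choose a small half-width in coordinate 1, and then much smaller half-widths in the other coordinates. By continuity this gives disjoint traps centred at $w^\pm$, and Lemma 8.1 applies. ∎

Even a random limit can fail to exist. The last construction is a negative feedback ring, as in [19].

**Proposition 8.1** *There is an i.i.d. four-user channel satisfying A0 and A1 on which the scheduler with $U_i=\log$ and $\mu_k=1/(k+1)$ almost surely does not converge.*

**Proof:** Number the users $0,1,2,3$, and read $i-1$ cyclically in $\{1,2,3\}$. Let $P$ allow either user 0 alone or any of the others together. Let $\zeta$ have a smooth density on $\mathbb R$ that is supported in $[1,3/2]$, symmetric about $5/4$, and equal to 5 at $5/4$. Let $H$ be its distribution function.

There are eight equally likely state types. One is null. Four are solo, with $c_0=8$ and $c_1=c_2=c_3=4$. In the remaining type $i\in\{1,2,3\}$, the reported region is $P$ rescaled by $\zeta$ for user 0, by 1 for user $i-1$, by $1/4$ for user $i$, and by 0 for the last user. In this type user $i$ receives rate 8 if served, and all other yields are zero. Thus

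$$\bar F_0=1,\qquad\bar F_i(w)=\frac12+H\Big(\frac{w_0}{w_{i-1}}+\frac{w_0}{4w_i}\Big).$$

At a fixed point, $w_0=1$ and $w_i=\psi(w_{i-1})$ for a single nonincreasing function $\psi$. The nonincreasing map $\psi\circ\psi\circ\psi$ has at most one fixed point. So $\mathbf 1$ is the only fixed point of $\bar F$.

Any limit of $W_k$ is almost surely positive, because of the solo states. The averages of $\xi_k=V_k-\bar F(W_k)$ tend to zero almost surely, so any limit is also a fixed point. It remains to exclude convergence to $\mathbf 1$.

We use Pemantle's theorem [20, Thm. 1]. Let $W_{k+1}=W_k+\mu_k(f(W_k)+\xi_k)$, where $f$ is $C^2$, $\mu_k$ has order $1/k$, and $\xi_k$ are bounded martingale differences. Suppose that $E[(u^T\xi_k)^+\mid\text{past}]$ is bounded below by a positive constant over all Euclidean unit vectors $u$. Then $W_k$ has probability zero of converging to a given zero of $f$ at which the Jacobian has an eigenvalue with positive real part.

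Here $f(w)=\bar F(w)-w$ is smooth on $(0,\infty)^4$. Its Jacobian at $\mathbf 1$ is block triangular. The block for users $1,2,3$ is $-\frac94I-5\Pi$, where $\Pi$ is a cyclic permutation matrix. This block has two eigenvalues with real part $1/4$.

Finally, every unit vector $u$ has some $|u_i|\ge1/2$. The vector $V_k$ equals each of $0$ and $c_ie^i$ with conditional probability at least $1/8$. So $E[|u^T\xi_k|\mid\text{past}]\ge1/4$, and the positive part has conditional mean at least $1/8$. The theorem applies. ∎

## 9 Conclusions

With calibrated feedback, the gradient scheduler is optimal whatever the shape of the rate region, provided that ties have probability zero or the reports are exact. With miscalibrated feedback, the shape decides whether a deterministic operating point is guaranteed. Under A0 and A1, the substitutes property is sufficient for all regions and necessary for polytopes. TDM and polymatroid systems are therefore robust. A system that serves either one user alone or two others together, as multiple antennas allow, is not.

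For regions that are not polytopes, our converse uses TDM slots, large errors and steep utilities. We do not know whether the TDM slots can be removed.
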